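# A Short Proof of the Generalization Guarantee for Data-driven Projections in Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection methods shrink an optimization problem by restricting its variables to a low-dimensional subspace. Nguyen and Nguyen (2026a) proved that learning an $n\times k$ projection matrix for convex quadratic programs (QPs) with $m$ constraints has pseudo-dimension $O(nk\min(m,k\log m))$. We give a proof of under a page that uses only compactness, linear algebra, and Warren's bound on sign patterns. The idea is to select an optimal solution of largest norm, which always solves a nonsingular linear system. The proof needs no perturbation, no optimality certificate, and no convexity. Separately, we show that the resulting bound $O(nk^2\log(em/k))$ is tight for $k\ge4$, $n\ge3k$ and $m\ge2n$, already for linear programs (LPs).

## 1 Introduction

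Large LPs and QPs are expensive to solve, and many applications require solving similar instances repeatedly. One remedy is to substitute $x=Py$, where $P\in\mathbb R^{n\times k}$ and $k\ll n$, and solve for $y$. Sakaue and Oki (2024) proposed learning $P$ from past LP instances, and proved a generalization guarantee for doing so.

Nguyen and Nguyen (2026a) extended this guarantee to convex QPs $\pi=(Q,c,A,b)$, with the loss

$$\ell(P,\pi)=\min_{y\in\mathbb R^k}\Big\{\tfrac12y^\top P^\top QPy+c^\top Py\ \Big|\ APy\le b\Big\}.$$

Their main result, Theorem 5.7, states that the class $\mathcal L$ of functions $\ell(P,\cdot)$ has pseudo-dimension $O(nk\min(m,k\log m))$. Their proof is considerably longer than the one for LPs, because a QP need not have an optimal vertex. We show that one short lemma can take the place of the optimal vertex.

**Contributions.**

1. We give a short proof of their theorem (Lemma 5.1 and Theorem 5.2). It covers both terms of the minimum, and holds for every symmetric $Q$, including singular and indefinite ones.
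2. We prove a matching lower bound (Proposition 5.3). The lower bound in the two papers above is $\Omega(nk)$, and Sakaue and Oki posed the gap as an open problem. This result plays no part in the proof of the upper bound.
3. We recover the guarantee for learning to match the optimal solution in a few lines (Corollary 6.1).

**Technical challenges and overviews.** The original proof first adds a Tikhonov term to make the optimum unique. It then localizes that optimum using the Karush–Kuhn–Tucker (KKT) theorem and the conic Carathéodory theorem. Next, it builds an algorithm that searches for a primal-dual certificate, proves it correct, and bounds its complexity. Finally, it removes the perturbation through a limit of fat-shattering dimensions. Two observations make most of this unnecessary.

- *The optimum need not be unique.* A singular KKT matrix with independent constraint rows gives a direction in which we can move both ways and stay optimal. An optimal solution of largest norm has no such direction. This removes the perturbation, its error analysis, and the fat-shattering limit.
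- *The optimum need not be recognized.* Any feasible point with value below $r$ shows that $\ell(P,\pi)<r$, so the signs of the multipliers are irrelevant. This removes the KKT theorem, Carathéodory's theorem, and the algorithm with its correctness proof.

What remains is Cramer's rule and a count of polynomials.

## 2 Related Works

**Projection methods for LPs and QPs.** Random projections were studied by Vu, Poirion, and Liberti (2018) for LPs and by d'Ambrosio et al. (2020) for QPs. For learned projections, our proof follows the plan of Sakaue and Oki (2024, Section 4): list candidate solutions, test their feasibility and value by Cramer's rule, and apply Warren's theorem. Our candidates come from the KKT matrices used by Nguyen and Nguyen (2026a), taken without perturbation.

**Structure of QP solutions.** It is classical that some optimal solution of a QP is determined by a linear system built from the data. This underlies the proof by Vavasis (1990) that quadratic programming is in NP; see also Del Pia, Dey, and Molinaro (2017). Lemma 5.1 is a version of this fact, which we prove from scratch. Our contribution is its use to shorten the learning guarantee.

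**Data-driven algorithm design.** Le, Nguyen, and Nguyen (2026) and Nguyen and Nguyen (2026b) bound the pseudo-dimension of general losses defined by optimization problems. Applied directly to our loss, Theorem 4.2 of the latter gives the term $O(nk^2\log m)$, though not the term $O(nkm)$. These results rest on quantifier elimination and block elimination from real algebraic geometry, neither of which we need.

## 3 Backgrounds on Learning Theory

### 3.1 Pseudo-dimension

**Definition 1** (Pollard 1984). A class $\mathcal F$ of real-valued functions on $\Pi$ *shatters* $\pi_1,\dots,\pi_N$ if there are thresholds $r_1,\dots,r_N$ for which the vector $(\mathbf 1[F(\pi_i)\ge r_i])_{i\le N}$ takes all $2^N$ values as $F$ ranges over $\mathcal F$. The *pseudo-dimension* $\operatorname{Pdim}(\mathcal F)$ is the largest such $N$.

### 3.2 Sign Patterns of Polynomials

The following is the only external theorem we use. The original proof also relies on it, through the Goldberg–Jerrum framework.

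**Theorem 3.1** (Warren 1968; Goldberg and Jerrum 1995, Corollary 2.1). *Let $M\ge p$ and $\Delta\ge1$. Any $M$ real polynomials of degree at most $\Delta$ in $p$ variables realize at most $(8e\Delta M/p)^p$ sign vectors in $\{-1,0,1\}^M$.*

We apply it in its standard form for learning, due to Goldberg and Jerrum.

**Corollary 3.2.** *Let $\mathcal F=\{F_\theta\}$ be parameterized by a subset of $\mathbb R^p$, and let $\Delta,\Lambda\ge1$. Suppose that, for each $\pi$ and $r$, whether $F_\theta(\pi)<r$ is determined by the signs of at most $\Lambda$ polynomials in $\theta$ of degree at most $\Delta$. Then $\operatorname{Pdim}(\mathcal F)\le2p\log_2(8e\Delta\Lambda)$.*

*Proof.* Suppose that $N=up$ instances are shattered. We may assume $u\ge4$, so that $u\le2^{u/2}$. Theorem 3.1 gives $2^{up}\le(8e\Delta\Lambda u)^p$, and hence $2^{u/2}\le8e\Delta\Lambda$. ∎

## 4 Problem Settings

An instance $\pi=(Q,c,A,b)\in\Pi$ asks to minimize

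$$f(x)=\tfrac12x^\top Qx+c^\top x\quad\text{subject to}\quad Ax\le b,$$

where $Q\in\mathbb R^{n\times n}$ is symmetric and $A\in\mathbb R^{m\times n}$. We keep the assumptions of Nguyen and Nguyen (2026a), except that $Q$ need not be positive semidefinite.

**Assumption 1.** There are constants $R,H>0$ such that, in every instance, the origin is feasible, all feasible points have norm at most $R$, and the optimal value lies in $[-H,0]$.

As in their paper, $\mathcal P\subseteq\mathbb R^{n\times k}$ is a set of matrices of full column rank. For $P\in\mathcal P$, write

$$\tilde Q=P^\top QP,\qquad\tilde c=P^\top c,\qquad\tilde A=AP.$$

The *projected QP* minimizes $g(y)=f(Py)=\frac12y^\top\tilde Qy+\tilde c^\top y$ subject to $\tilde Ay\le b$, and its optimal value is $\ell(P,\pi)$. Its feasible region contains $0$, and is compact because $P$ is injective.

We also have $k\le n<m$. Indeed, if $m\le n$, then $A$ is invertible or has a nonzero kernel. In either case some $v\ne0$ satisfies $Av\le0$, which contradicts boundedness.

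**Object of study.** The matrix $P$ is learned by minimizing the average loss over sampled instances. The sample complexity of this procedure is controlled by the pseudo-dimension of $\mathcal L=\{\ell(P,\cdot)\mid P\in\mathcal P\}$ (Pollard 1984).

## 5 Generalization Guarantee for the Data-driven Projection Method

### 5.1 Localizing an Optimal Solution

For $I\subseteq\{1,\dots,m\}$, let $\tilde A_I$ and $b_I$ consist of the rows indexed by $I$. Consider the linear system

$$K_I\begin{bmatrix}y\\ \lambda\end{bmatrix}=\begin{bmatrix}-\tilde c\\ b_I\end{bmatrix},\qquad K_I=\begin{bmatrix}\tilde Q&\tilde A_I^\top\\ \tilde A_I&0\end{bmatrix}.\tag{1}$$

For $I=\emptyset$, we have $K_I=\tilde Q$ and $\ker\tilde A_I=\mathbb R^k$.

**Lemma 5.1.** *For every $\pi\in\Pi$ and $P\in\mathcal P$, there is a set $I$ with $|I|\le k$ such that $K_I$ is invertible and the vector $y$ determined by (1) is optimal for the projected QP.*

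*Proof.* By compactness, there is an optimal solution $y$ of largest Euclidean norm. Among the rows of $\tilde A$ whose constraints are tight at $y$, choose a maximal linearly independent set. Let $I$ index it, so that $|I|\le k$.

Let $v\in\ker\tilde A_I$. Every tight row is orthogonal to $v$, so $y+tv$ is feasible for all small $|t|$. Moreover,

$$g(y+tv)=g(y)+t\,v^\top(\tilde Qy+\tilde c)+\tfrac12t^2\,v^\top\tilde Qv.\tag{2}$$

Since $y$ is optimal, the linear term vanishes. Thus $\tilde Qy+\tilde c$ is orthogonal to $\ker\tilde A_I$, so it equals $-\tilde A_I^\top\lambda$ for some $\lambda$. Hence $(y,\lambda)$ solves (1).

Now let $(v,\mu)\in\ker K_I$, that is, $\tilde Qv=-\tilde A_I^\top\mu$ and $\tilde A_Iv=0$. Then $v^\top\tilde Qv=-(\tilde A_Iv)^\top\mu=0$, so the quadratic term in (2) vanishes too. Therefore $y+tv$ and $y-tv$ are both optimal for small $t>0$. If $v\ne0$, one of them has larger norm than $y$. So $v=0$, and then $\mu=0$ because the rows of $\tilde A_I$ are independent. ∎

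### 5.2 Pseudo-dimension Upper Bound

**Theorem 5.2.** *Under Assumption 1, $\operatorname{Pdim}(\mathcal L)=O(nk^2\log(em/k))$. In particular,*

$$\operatorname{Pdim}(\mathcal L)=O\big(nk\min(m,k\log m)\big).$$

*Proof.* Fix $\pi$ and $r$. For $|I|\le k$, let $d_I=\det K_I$. When $d_I\ne0$, let $x_I=Py$, where $y$ is determined by (1). Then

$$\ell(P,\pi)<r\iff\text{some }I\text{ satisfies }d_I\ne0,\ \ Ax_I\le b,\ \ f(x_I)<r.\tag{3}$$

The forward implication is Lemma 5.1. The converse holds because $x_I$ lies in the range of $P$.

The matrix $K_I$ has order at most $2k$ and entries of degree at most $2$ in $P$. The right side of (1) has degree at most $1$. By Cramer's rule, $d_I$ and the entries of $d_Ix_I$ are therefore polynomials in $P$ of degree at most $4k$. So the condition on $I$ in (3) is determined by the signs of the $m+2$ polynomials

$$d_I,\qquad d_I^2\,(b-Ax_I)_j\quad(1\le j\le m),\qquad d_I^2\,(f(x_I)-r),\tag{4}$$

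each of degree at most $8k$.

The number of sets $I$ is $\sum_{j\le k}\binom mj\le S:=(em/k)^k$. Corollary 3.2 gives

$$\operatorname{Pdim}(\mathcal L)\le2nk\log_2\big(64e\,k(m+2)S\big).$$

The function $t\mapsto(em/t)^t$ increases on $[1,m]$, so $em\le S\le e^m$. As $k<m$, both $k$ and $m+2$ are at most $S$, and the bound is $O(nk\log S)$. Finally, $\ln S=k\ln(em/k)\le\min(m,k\ln(em))$, and $m\ge2$. ∎

This completes the proof of the main theorem. For convex QPs, the form with $\log(em/k)$ is also implicit in the count of Nguyen and Nguyen (2026a, Lemma 5.5).

### 5.3 Lower Bound of Pseudo-dimension

Listing every set $I$ may look wasteful, but it loses only a constant factor in the pseudo-dimension.

**Proposition 5.3.** *Let $k\ge4$, $n\ge3k$ and $m\ge2n$. Suppose that $\Pi$ contains all instances with $Q=0$ that satisfy Assumption 1, and that $\mathcal P$ contains all matrices of full column rank. Then $\operatorname{Pdim}(\mathcal L)=\Omega(nk^2\log(em/k))$.*

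The proof is in Appendix A. It stores $\Omega(k\log(em/k))$ bits in each of $\Omega(nk)$ entries of $P$, and builds one LP to read each bit.

## 6 Extension to Matching the Optimal Solution

Suppose that every $Q$ is positive definite. The original and projected QPs then have unique optimal solutions $x^*$ and $y^*$. Let $\mathcal L_{\rm match}$ be the class of losses $\pi\mapsto\|x^*-Py^*\|_2^2$, indexed by $P\in\mathcal P$. The next result recovers Theorem 6.1 of Nguyen and Nguyen (2026a).

**Corollary 6.1.** *The bounds of Theorem 5.2 also hold for $\mathcal L_{\rm match}$.*

*Proof.* By Lemma 5.1 and uniqueness, $Py^*$ equals any feasible $x_I$ of least objective value. Add to (4) the polynomials $d_I^2d_J^2(f(x_I)-f(x_J))$ and $d_I^2(\|x^*-x_I\|_2^2-r)$, for all $|I|,|J|\le k$. The signs now identify such an $I$ and decide whether the loss is below $r$. There are $O(S^2)$ polynomials, each of degree at most $16k$, so Corollary 3.2 gives the bound $O(nk\log S)$. ∎

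## 7 Conclusion and Future Works

An optimal solution of largest norm does for QPs what an optimal vertex does for LPs. With it, the generalization guarantee follows from Cramer's rule and Warren's theorem, without convexity. The bound is tight in the range of Proposition 5.3. That construction uses very small differences in objective value, however, so it leaves open the optimal sample complexity at a fixed accuracy.

## A Proofs for Section 5.3

The construction combines three known ideas. Selecting an entry of $P$ through the constraints is due to Sakaue and Oki (2024). Bit extraction is standard for neural networks (see Bartlett et al. 2019), and Le, Nguyen, and Nguyen (2026) applied it to optimal values of polynomial objectives. Evaluating a circuit by an LP goes back to Dobkin, Lipton, and Reiss (1979). We do this with the familiar device of geometrically decreasing weights.

**Lemma A.1.** *Let $C>0$, and for $1\le i\le D$ let $F_i(z_1,\dots,z_{i-1})$ be $C$-Lipschitz in the $\ell_1$ norm. Put $\omega_i=(2C+1)^{-i}$. Subject to the constraints $z_i\ge F_i(z_1,\dots,z_{i-1})$, the objective $\omega^\top z$ is minimized by the point $z^*$ that satisfies all of them with equality.*

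*Proof.* Let $z$ be feasible and put $\eta=z-z^*$. Then $\eta_i\ge-C\sum_{h<i}|\eta_h|$, which implies $\eta_i\ge|\eta_i|-2C\sum_{h<i}|\eta_h|$. Hence

$$\omega^\top\eta\ge\sum_h|\eta_h|\Big(\omega_h-2C\sum_{i>h}\omega_i\Big)\ge0.\qquad∎$$

*Proof of Proposition 5.3.* Set

$$L=\lfloor k/4\rfloor,\qquad D=2L+1,\qquad\kappa=k-D,\qquad\rho=\lfloor(n-k)/2\rfloor.$$

Let $q=2^B$ be the largest power of two with $kq\le m-n-1$. The hypotheses give $L\ge k/8$, $\kappa\ge k/4$, $\rho\ge n/4$, and $q\ge\max(2,m/(6k))$. It therefore suffices to shatter $\rho\kappa LB$ instances.

**Step 1: Reading a bit.** For $\phi:\{0,\dots,q-1\}\to[0,\frac12]$, define

$$M_\phi(\sigma,u)=\max_{a\in\{0,\dots,q-1\}}\big\{2au+(\phi(a)-a^2)\sigma\big\}.$$

If $\delta\in\{0,\dots,q-1\}$ and $|u-\delta|\le\frac14$, then

$$M_\phi(1,u)=2\delta u-\delta^2+\phi(\delta).\tag{5}$$

This is because $2au-a^2=u^2-(u-a)^2$, and $(u-a)^2\ge(u-\delta)^2+\frac12$ for $a\ne\delta$.

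Define linear forms in the variables $(\theta,z)\in\mathbb R\times\mathbb R^D$ by

$$u_1=\theta,\qquad u_{i+1}=4q\big(u_i-2q(z_{2i}-z_{2i-1})\big)\quad(1\le i<L).$$

Let $\psi(a)=a/(2q)$, and let $\phi_t(a)=\frac12\operatorname{bit}_t(a)$, where $\operatorname{bit}_t(a)$ is the $t$-th binary digit of $a$. For a *query* $(j,t)$ with $1\le j\le L$ and $1\le t\le B$, impose

$$\begin{aligned}&z_{2i-1}\ge M_0(\sigma,u_i),\qquad z_{2i}\ge M_\psi(\sigma,u_i)\qquad(1\le i\le L),\\&z_D\ge M_{\phi_t}(\sigma,u_j)-z_{2j-1}.\end{aligned}\tag{6}$$

These amount to $Dq$ homogeneous linear inequalities in $(\sigma,\theta,z)$. For fixed $(\sigma,\theta)$, they have the form required by Lemma A.1. One constant $C$ works for all $(\sigma,\theta)$ and all queries. Fix it and the corresponding weights $\omega$.

Encode a string $\delta\in\{0,\dots,q-1\}^L$ as $\theta(\delta)=\sum_i\delta_i(4q)^{1-i}$. Let $z^*$ satisfy (6) with equality at $(\sigma,\theta)=(1,\theta(\delta))$. Induction on $i$ using (5) gives

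$$u_i=\sum_{h\ge i}\delta_h(4q)^{i-h}\in[\delta_i,\delta_i+\tfrac14],\qquad z^*_{2i}-z^*_{2i-1}=\frac{\delta_i}{2q}.$$

Applying (5) once more gives $z_D^*=\frac12\operatorname{bit}_t(\delta_j)$. The other coordinates of $z^*$ do not depend on the query, so neither does

$$\beta(\delta):=\sum_{i<D}\omega_iz_i^*+\frac{\omega_D}2.$$

For any $\sigma\ge0$, the equality solution at $(\sigma,\sigma\theta(\delta))$ is $\sigma z^*$, by homogeneity. Lemma A.1 shows that, at this input and subject to (6),

$$\min_z\big\{\omega^\top z-\sigma\beta(\delta)\big\}=\frac{\sigma\omega_D}2\big(\operatorname{bit}_t(\delta_j)-1\big).\tag{7}$$

**Step 2: Selecting an entry.** Write $x=(s,z,\alpha,\gamma)\in\mathbb R^\kappa\times\mathbb R^D\times\mathbb R^\rho\times\mathbb R^\rho$, with one extra coordinate if $n-k$ is odd. For $1\le p\le\rho$, $1\le h\le\kappa$ and each query $(j,t)$, let $\pi_{p,h,j,t}$ be the LP

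$$\text{minimize }\ \omega^\top z-\gamma_p\quad\text{subject to }\ 0\le s\le\mathbf e_h\ \text{ and (6) with }(\sigma,\theta)=(s_h,\alpha_p),$$

where $\mathbf e_h$ is the $h$-th standard basis vector. The origin is feasible, and there are $2\kappa+Dq\le kq\le m-n-1$ constraints.

Now choose an arbitrary string $\delta^{p,h}$ for each pair $(p,h)$. Define matrices by $\Theta_{ph}=\theta(\delta^{p,h})$ and $\Gamma_{ph}=\beta(\delta^{p,h})$. Let $P$ be the matrix of the injective map

$$(s,z)\mapsto(s,z,\Theta s,\Gamma s),$$

with any extra coordinate set to zero. In the projected instance, $s=\sigma\mathbf e_h$ for some $\sigma\in[0,1]$. Hence $\alpha_p=\sigma\theta(\delta^{p,h})$ and $\gamma_p=\sigma\beta(\delta^{p,h})$. Minimizing (7) over $\sigma$ gives

$$\ell(P,\pi_{p,h,j,t})=\frac{\omega_D}2\big(\operatorname{bit}_t(\delta_j^{p,h})-1\big).$$

These $\rho\kappa LB$ bits can be chosen freely, so the instances are shattered with the common threshold $-\omega_D/4$.

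**Step 3: Meeting Assumption 1.** Only finitely many pairs of an instance and a matrix $P$ were used. Choose an optimal point $Py$ for each pair. Add to every instance the $n+1$ inequalities of a simplex that contains all these points and the origin. This bounds the feasible regions and changes none of the optimal values above. Repeat constraints as needed to have exactly $m$.

Finally, multiply every right-hand side by a small $\varepsilon>0$. This scales all feasible regions and optimal values by $\varepsilon$, so the bounds $R$ and $H$ hold. The instances remain shattered, with threshold $-\varepsilon\omega_D/4$. ∎
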